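# Robust-RRT at Sharp Rates: Finite-Sample Completeness for Uncertain Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust motion plan must reach the goal and avoid obstacles for every admissible initial state, parameter, and disturbance. Wu et al. proved that their planner Robust-RRT finds such a plan almost surely, without bounding the number of iterations. We determine this number for bounded Lipschitz dynamics, exact reachable sets, a regular $m$-dimensional input set, and problems with a solution of fixed duration and clearance $\delta$. The failure probability after $N$ iterations is at most $2(N_0/N)^{c\delta}$, where $\ln N_0=O(\delta^{-2(m+1)})$, however often the solution switches. Both orders in $\delta$ are sharp in the worst case, and the expected running time can be infinite. We then give a variant, Chained-RRT, with failure probability at most $2e^{-N/N_1}$, where $\ln N_1=O(\delta^{-(m+1)})$. This order is optimal among planners that observe only reachable sets and nominal trajectories. If the dynamics are also Lipschitz in the uncertain parameters, the optimal exponent drops from $m+1$ to $2(m+1)/(m+2)$, and Chained-RRT attains it up to a factor $\ln^2(1/\delta)$ in $\ln N_1$.

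## 1 Introduction

A robot that operates under bounded uncertainty needs a plan that is safe for every realization of that uncertainty. Robust-RRT, due to Wu, Lew, Solovey, Schmerling, and Pavone [1], searches for such a plan by growing a tree of reachable sets. Their main theorem states that it is *probabilistically complete* (PC): for bounded Lipschitz dynamics, it almost surely finds a solution if a piecewise-constant solution with positive clearance exists.

This paper asks for two stronger properties:

- *Finite-sample completeness:* The failure probability should be bounded in terms of the iteration count and the clearance, with no regularity required of the unknown solution.
- *Optimal effort:* No planner with the same information should need substantially fewer reachable-set computations.

The proof in [1] gives neither. For a solution with $n$ pieces and clearance $\delta$, it waits for a first piece within distance $2^{-n}\delta$ of the correct one. With $m$ inputs, this yields at best a failure bound $N^{-C(2^{-n}\delta)^{m+1}}$.

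**Contributions.** We assume bounded Lipschitz dynamics, exact reachable sets, a regular input set such as a convex body, and a measurable solution of fixed duration and clearance $\delta$.

1. **Sharp rates for Robust-RRT.** The unmodified algorithm fails with probability at most $2(N_0/N)^{c\delta}$, where $\ln N_0=O(\delta^{-2(m+1)})$ (Theorem 1). Examples whose state space is smaller than the algorithm's selection radius show that both orders are sharp (Theorem 3). We also prove asymptotic optimality for worst-case Lipschitz costs, and an exact criterion for PC.
2. **An optimal planner.** Chained-RRT has an exponential tail with scale $N_1=\exp(O(\delta^{-(m+1)}))$ (Theorem 2). Every planner that observes only reachable sets and nominal trajectories needs $\exp(\Omega(\delta^{-(m+1)}))$ queries in the worst case (Theorem 3).
3. **An exponent below two for Lipschitz parameters.** If the dynamics are also Lipschitz in the parameters, the exponent $m+1$ in both bounds becomes $2(m+1)/(m+2)$. Here the upper bound on $\ln N_1$ has an extra factor $\ln^2(1/\delta)$.

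**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 state the problem and the algorithms. Sections 5 and 6 prove the upper bounds, and Section 7 the lower bounds. Section 8 discusses consequences. Two approximation lemmas are proved in the appendices.

## 2 Related Work

**Rapidly-exploring random trees** [2] have exponentially decaying failure probability for deterministic Lipschitz systems [3], and a state-cost version is asymptotically optimal [4]. These proofs replace a node by any node with a nearby state. That step fails for Robust-RRT, where nearby nominal states can carry very different reachable sets. Closer to our analysis is uniform node selection for deterministic systems. Papadopoulos et al. [5] prove its asymptotic optimality and derive rates for twice differentiable optimal controls, and Li et al. [6] point out its slow convergence. Deshpande and How [7] use metric entropy to bound the size of near-optimal forward trees for differentially flat systems without uncertainty.

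**Planning under uncertainty** has recently gained PC guarantees under unknown disturbance distributions [8] and asymptotic optimality in Gaussian belief spaces [9]. Both works impose chance constraints. Liu et al. [10] bound the number of samples needed to estimate one reachable set, whereas we count how many reachable sets a planner must compute. We know of no earlier matching bounds for the problem of [1].

**Techniques.** Restarts are a standard remedy for heavy tails [11], including in motion planning [12]. Lemma 1 is a quantitative form of the chattering principle [13], and the budget rule of Lemma 2 is related to sum-up rounding [14]. Lemma 3 uses a continuous-time embedding in the manner of Athreya and Karlin [15]. Lemma 4 combines a Lindeberg-type replacement argument with stratified sampling, as in Makovoz's refinement of Maurey's method [16].

## 3 Problem Formulation

Following [1], consider

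$$\dot x_t=f_\theta(x_t,u_t,w_t),\qquad x_0\in X_0\subset\mathbb R^d. \tag{1}$$

The input takes values in $\mathcal U\subset\mathbb R^m$, the parameter $\theta\in\Theta$ is constant, and the disturbance takes values in $\mathcal W$. The sets $X_0,\mathcal U,\Theta,\mathcal W$ are compact subsets of Euclidean spaces, and each $f_\theta$ is continuous. We allow all measurable disturbances. Those of bounded variation, used in [1], give reachable sets with the same closures.

A *control* of duration $S$ is a measurable map $u:[0,S]\to\mathcal U$. Its *trajectories* are the solutions of (1) for all choices of $(x_0,\theta,w)$. Their values at time $t$ form the *reachable set* $X_t^u$. A *plan* is a control made of finitely many *pieces* $(\bar u,\tau)$, each holding the input $\bar u$ for a time $\tau\le\tau_{\max}$.

The state space $\mathcal X$ is compact, the obstacle set $\mathcal C$ contains its complement, and $\mathcal X_G$ is the goal.

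*Robust Planning Problem.* Find a plan $u$, of any duration $S$, with

$$X_S^u\subseteq\mathcal X_G\qquad\text{and}\qquad X_t^u\cap\mathcal C=\emptyset\quad(0\le t\le S).$$

## 4 Robust-RRT and Chained-RRT

We identify a tree node with the plan leading to it, so the root is the empty plan. A node carries the exact reachable set of its plan, with $\theta$ held fixed across edges. It also carries a *nominal state*, computed from one fixed realization of the uncertainty. Let $\nu$ be the uniform distribution on $\mathcal U$, and let $\pi=\nu\otimes\mathrm{Unif}[0,\tau_{\max}]$.

**Robust-RRT [1].** Fix a selection radius $\zeta>0$. Each iteration has three steps.

1. Sample a state from a fixed distribution with support $\mathcal X$. Select uniformly among the nodes whose nominal states are within $\zeta$ of it. If there are none, select a nearest node.
2. Append a piece drawn from $\pi$ to the selected plan.
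3. Add the result to the tree if its reachable sets avoid $\mathcal C$ at all times.

By compactness, every $\zeta$-ball centered in $\mathcal X$ has sampling probability at least some $b>0$. Before iteration $k$ there are at most $k$ nodes. Hence each of them satisfies

$$\mathbb P(\text{selected at iteration }k\mid\text{past})\ge b/k. \tag{2}$$

**Chained-RRT.** Each iteration makes one of three moves, with probability $1/3$ each, and then performs step 3.

- *Explore:* Perform steps 1 and 2.
- *Restart:* Append a piece drawn from $\pi$ to the root.
- *Continue:* Take the newest node, whose last piece has duration $\tau'$. Append $(\bar u,\min\{\tau_{\max},\tau'e^Z\})$, where $\bar u\sim\nu$ and, independently, $Z$ has density $e^{-|z|}/2$. If the tree has only its root, restart instead.

Chained-RRT discards no nodes and computes no distances between sets. It needs no knowledge of the clearance, the horizon, or the Lipschitz constants.

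We let both algorithms run indefinitely, and write $N_{\rm sol}$ for the first iteration that adds a solution.

## 5 Robust-RRT is PC at a Power-Law Rate

We begin with the assumptions. Let $B_r(x)$ be the closed ball of radius $r$ around $x$, let $B_r=B_r(0)$, and take $\delta\in(0,1/2]$.

**Assumption 1 (Bounded Lipschitz dynamics).** For all arguments, $\|f_\theta(x,u,w)\|\le\lambda$ and

$$\|f_\theta(x,u,w)-f_\theta(x',u',w)\|\le K(\|x-x'\|+\|u-u'\|).$$

**Assumption 2 (A solution with clearance $\delta$).** Some measurable control $u^*$ of duration $T>0$ satisfies $X_T^{u^*}+B_\delta\subseteq\mathcal X_G$ and $(X_t^{u^*}+B_\delta)\cap\mathcal C=\emptyset$ for all $t\le T$.

**Assumption 3 (Regular input set).** There is $\kappa>0$ with $\nu(B_r(u))\ge\kappa r^m$ for all $u\in\mathcal U$ and $r\le1$.

Assumption 1 is that of [1]. Assumption 2 is the geometric form of their margin condition, without the requirement that $u^*$ be piecewise constant. Assumption 3 holds for every convex body and quantifies the positive sampling probability used in [1]. Throughout, $c$ and $C$ denote positive constants that depend only on $K,\lambda,T,\tau_{\max},m,\kappa,b$, unless stated otherwise.

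A plan of duration $S\ge T$ *shadows* $u^*$ if each of its trajectories $x$ has a trajectory $x^*$ of $u^*$ with $\|x_t-x^*_{\min(t,T)}\|\le\delta$ for all $t\le S$. Such a plan is a solution.

To shadow $u^*$, it suffices to spend about the right amount of time near each input. Extend $u^*$ beyond $T$ by any constant input. Say that $u$ and $u^*$ are *$r$-matched* on $[0,S]$ if their time axes have measurable labelings, with finitely many labels, such that:

- $\|u_s-u^*_{s'}\|\le r$ whenever $s$ and $s'$ have the same label;
- $\sum_i|A_i(t)-A_i^*(t)|\le4r$ for all $t\le S$, where $A_i(t)$ and $A_i^*(t)$ are the times that $u$ and $u^*$ spend with label $i$ during $[0,t]$.

**Lemma 1 (Matched plans shadow).** *Under Assumption 1, there is a constant $0<c_0\le\min(1,\tau_{\max})$ such that, for $r=c_0\delta$, every plan of duration $S\in[T,T+2r]$ that is $r$-matched with $u^*$ on $[0,S]$ shadows $u^*$.*

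The proof is in Appendix A. Fix $r=c_0\delta$, and partition $\mathcal U$ into the Voronoi cells $\mathcal U_i$ of a maximal $(r/2)$-separated set. Each cell has diameter at most $r$ and measure at least $\kappa(r/5)^m$. Label each time by the cell containing the current input, and put

$$h=\tfrac12\kappa(r/5)^m\,r\asymp\delta^{m+1}.$$

A plan of duration $t$ is *on budget* if $A_i(s)\le A_i^*(s+r)$ for all $i$ and all $s\le t$. The empty plan is on budget. The *credit* of an input $\bar u\in\mathcal U_i$ is

$$D(\bar u)=D_i=A_i^*(t+r)-A_i(t).$$

**Lemma 2 (A plan on budget has room to grow).** *Let Assumptions 1 and 3 hold.*

*(i) For a plan on budget, $0\le D\le r$ and $\int D\,d\nu\ge2h$. Appending a piece with $\tau\le D(\bar u)$ keeps the plan on budget.*

*(ii) Any piece of duration at most $r$, followed by a plan on budget of duration in $[T,T+r]$, shadows $u^*$.*

*Proof.* The credits $D_i$ are nonnegative and sum to $(t+r)-t=r$, which gives both bounds in (i). While a piece with $\bar u\in\mathcal U_i$ and $\tau\le D_i$ is executed, only $A_i$ grows, and it stays at most $A_i^*(t+r)$. This proves (i).

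For a plan on budget, the vectors $A(t)$ and $A^*(t)$ are both at $\ell_1$-distance $r$ from $A^*(t+r)$, so they are within $2r$ of each other. Now prepend a piece of duration $\tau\le r$. At a time $t\ge\tau$, the new occupation vector is within $\tau$ of $A(t-\tau)$, and $A^*(t)$ is within $\tau$ of $A^*(t-\tau)$. The discrepancy is therefore at most $4r$. For $t<\tau$ it is at most $2r$. Lemma 1 gives (ii). ∎

Next we remove the dependence on the Voronoi geometry. The *Yule tree* starts from a root. Each node produces children at the times of an independent Poisson process of rate one, and each child appends an independent piece drawn from $\pi$.

**Lemma 3 (Robust-RRT contains a Yule tree).** *Let $\mathcal S$ be a measurable set of solutions, and let $F(s)$ be the probability that the Yule tree contains no member of $\mathcal S$ at time $s$. Then Robust-RRT contains no member of $\mathcal S$ after $N$ iterations with probability at most $2F(b\ln N)$.*

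*Proof.* Suppose iteration $k$ selects a node whose conditional selection probability was $p$. Flag the extension with probability $b/(kp)$, which is at most one by (2). Every existing node then receives a flagged extension with conditional probability exactly $b/k$.

Insert an independent exponential waiting time of rate $k$ before iteration $k$. In continuous time, whatever the past, each node receives flagged extensions at rate exactly $b$, with pieces drawn from $\pi$. The nodes joined to the root by flagged edges therefore form a Yule tree run at speed $b$, with colliding plans and their descendants removed. No prefix of a solution is removed.

The time $\sigma_N$ of iteration $N$ is a sum of independent exponentials of rates $1,\dots,N$. It thus has the law of the maximum of $N$ independent unit exponentials, and

$$\mathbb P(\sigma_N>\ln N)=1-(1-1/N)^N\ge1/2.$$

This event is independent of the sequence of trees. If it occurs and the first $N$ iterations miss $\mathcal S$, then the flagged tree misses $\mathcal S$ at time $\ln N$. ∎

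**Theorem 1 (Finite-sample completeness of Robust-RRT).** *Under Assumptions 1–3, Robust-RRT satisfies, for all $N\ge1$,*

$$\mathbb P(N_{\rm sol}>N)\le2\left(\frac{N_0}{N}\right)^{c\delta},\qquad N_0=\exp\big(C\delta^{-2(m+1)}\big).$$

*Proof.* We bound the time of one attempt, and then count independent attempts.

**Step 1.** Start at the root of a Yule tree. Repeatedly move to the first-born child whose piece satisfies $h\le\tau\le D(\bar u)$. By Lemma 2, the plan stays on budget, and such children are born at rate

$$\frac1{\tau_{\max}}\int(D-h)_+\,d\nu\ge\frac h{\tau_{\max}}.$$

After at most $\lceil T/h\rceil$ moves, the duration lies in $[T,T+r]$. By Markov's inequality, this happens with probability at least $1/2$ by time

$$s_0=2\lceil T/h\rceil\tau_{\max}/h\le C\delta^{-2(m+1)}.$$

**Step 2.** Let $s\ge s_0$. The number of children of the root with duration at most $r$ that are born by time $s-s_0$ is Poisson with mean $r(s-s_0)/\tau_{\max}$. Their subtrees are independent Yule trees. By Step 1 and Lemma 2(ii), each subtree yields a shadow of $u^*$ within time $s_0$ with probability at least $1/2$. Taking $\mathcal S$ to be the plans described in Lemma 2(ii), we obtain

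$$F(s)\le\exp\left(-\frac{r(s-s_0)}{2\tau_{\max}}\right).$$

Lemma 3 gives the claim for $N\ge N_0=e^{s_0/b}$. For smaller $N$ it is trivial. ∎

*Extension to worst-case costs.* Let $J(u)$ be the supremum of $\int_0^S L(x_t,u_t)\,dt+g(x_S)$ over the trajectories of $u$, where $L$ is bounded and Lipschitz and $g$ is Lipschitz. Let $J_N$ be the least cost of a solution in the tree after $N$ iterations.

**Corollary 1 (Robust-RRT is asymptotically optimal).** *Let Assumptions 1 and 3 hold, and let $u^*$ satisfy Assumption 2 for some clearance. Almost surely, for all large $N$,*

$$J_N\le J(u^*)+C(\ln N)^{-1/(2m+2)},$$

*where $C$ also depends on $L$ and $g$. Hence $\limsup J_N$ is almost surely at most the infimum of $J$ over controls with positive clearance.*

*Proof.* For the analysis only, add a state coordinate with derivative $L$. Assumption 1 still holds. For small $\delta$, a shadow of $u^*$ in the enlarged system is a solution of cost at most $J(u^*)+C\delta$. Apply the proof of Theorem 1 with $\delta=C'(\ln N)^{-1/(2m+2)}$, where $C'$ is large enough that $N_0\le\sqrt N$. The failure probability is at most $2\exp(-c\sqrt{\ln N})$, which is summable along powers of two. The Borel–Cantelli lemma and the monotonicity of $J_N$ finish the proof. ∎

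*Extension to arbitrary systems.* Lemma 3 uses no property of the dynamics, so it also applies to hybrid systems and deterministic black-box simulators. Let the collision and goal tests be any measurable functions of the plan, and suppose that admitted nodes have nominal states in $\mathcal X$. Call a plan *accepted* if it passes the goal test and all its prefixes, including itself, pass the collision test.

**Proposition 1 (An exact criterion for PC).** *If the accepted $n$-piece plans have positive $\pi^{\otimes n}$-measure for some $n$, then Robust-RRT finds an accepted plan almost surely. Otherwise, it almost surely finds none.*

*Proof.* Let $\mathcal S_n$ be the set of accepted $n$-piece plans, and suppose it has positive measure. For $j=n-1,\dots,0$, let $\mathcal S_j$ consist of the $j$-piece plans whose extension by a random piece lies in $\mathcal S_{j+1}$ with positive probability. By Fubini's theorem, $\mathcal S_0$ contains the root. Every Yule node has infinitely many independent children, so a node in $\mathcal S_j$ almost surely has a child in $\mathcal S_{j+1}$. Thus $F(s)\to0$, and Lemma 3 applies.

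Conversely, every plan in the tree is one of the countably many finite subsequences of the sampled pieces. Each subsequence of length $n$ has law $\pi^{\otimes n}$. ∎

## 6 Chained-RRT is PC at an Exponential Rate

Assumption 1 permits arbitrary dependence on $\theta$. For physical parameters, such as a drag coefficient, one can often assume more.

**Assumption 4 (Lipschitz parameters).** For all arguments, $\|f_\theta(x,u,w)-f_{\theta'}(x,u,w)\|\le K\|\theta-\theta'\|$.

When we use this assumption, constants may also depend on the ambient dimensions and the diameters of $\mathcal X$ and $\Theta$. Put

$$\alpha=\frac{2(m+1)}{m+2}<2.$$

**Lemma 4 (Few pieces suffice).** *Under Assumptions 1–4, there is a solution of duration $T$ and clearance $\delta/2$ with at most $C\delta^{-\alpha}\ln(1/\delta)$ pieces, each of duration at most $\tau_{\max}/2$.*

The proof is in Appendix B.

**Theorem 2 (Exponential completeness of Chained-RRT).** *Under Assumptions 1–3, Chained-RRT satisfies $\mathbb P(N_{\rm sol}>N)\le2e^{-N/N_1}$ for all $N$, with*

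*(a) $\ln N_1\le C\delta^{-(m+1)}$;*

*(b) $\ln N_1\le C\delta^{-\alpha}\ln^2(1/\delta)$ if Assumption 4 also holds.*

*Proof.* Suppose that, from any tree, the next $k$ iterations add a solution with probability at least $P$, where $P\le1/3$. Then

$$\mathbb P(N_{\rm sol}>N)\le(1-P)^{\lfloor N/k\rfloor}\le2e^{-PN/k},$$

so we may take $N_1=k/P$. In both parts we use one restart followed by continue moves. Every intermediate plan is a prefix of a solution, so it is added and becomes the newest node.

**Step 1: proof of (a).** Begin with a restart whose duration lies in $[h/2,h]$. This has probability $h/(6\tau_{\max})$. Assign this piece level $0$. After it, we build a plan on budget.

For each plan on budget, there is an integer $\ell\ge0$ with

$$\nu\{D\ge2^\ell h\}\ge4^{-\ell}/2.$$

Otherwise $\int D\,d\nu\le h+\sum_{\ell\ge0}2^\ell h\,\nu\{D\ge2^\ell h\}<2h$, contrary to Lemma 2. Call the least such $\ell$ the level of the next move. That move is *successful* if it is a continue move with $D(\bar u)\ge2^\ell h$ and $\tau\in[2^{\ell-1}h,2^\ell h]$. A successful move keeps the plan on budget.

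Let $\ell'$ be the previous level. The required values of $Z$ form an interval of length $\ln2$ on which $|Z|\le(\ell+\ell'+1)\ln2$. The move is therefore successful with probability at least

$$\tfrac13\cdot\tfrac12\,4^{-\ell}\cdot2^{-\ell-\ell'-2}\ln2\ \ge\ 2^{-6-3\ell-\ell'}.$$

Suppose the plan on budget has duration $t\le T+r$ and the previous level is $\ell'$. We claim that consecutive successful moves bring its duration into $[T,T+r]$ with probability at least

$$2^{-\ell'-12(T+r-t)/h}.$$

This is trivial for $t\ge T$. For $t<T$, a successful move increases $t$ by at least $2^{\ell-1}h$ and at most $r$. Backward induction gives the lower bound

$$2^{-6-3\ell-\ell'}\cdot2^{-\ell-12(T+r-t)/h+6\cdot2^\ell},$$

and the claim follows from $6\cdot2^\ell\ge6+4\ell$.

By Lemma 2(ii), the completed chain is a solution. We may take $k=1+\lceil2T/h\rceil$ and $P=\frac h{6\tau_{\max}}2^{-12(T+r)/h}$, which proves (a).

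**Step 2: proof of (b).** Replace $u^*$ by the plan $(\bar u_i^*,\tau_i^*)_{i\le n}$ of Lemma 4, and $\delta$ by $\delta/2$. Consider any plan with

$$\|\bar u_i-\bar u_i^*\|\le r,\qquad \tau_i-\tau_i^*\in\Big[\frac r{2n},\frac rn\Big].$$

Label time by the piece index, extending $u^*$ by its last input and label. No piece starts earlier than its counterpart, so $A_i(t)\le A_i^*(t)+r/n$. Both occupation vectors sum to $t$, so their $\ell_1$-distance is at most $2r$. By Lemma 1, the plan is a solution.

On $(0,\tau_{\max})$, the density of $\tau'e^Z$ is

$$\tfrac12\min(1/\tau',\ \tau'/\tau^2)\ge\tau'/(2\tau_{\max}^2),$$

and here $\tau'\ge r/(2n)$. Each required move, including the initial restart, thus has probability at least $(c\delta/n)^{m+2}$. Consequently,

$$N_1\le(Cn/\delta)^{(m+2)n}. \tag{3}$$

The bound on $n$ in Lemma 4 proves (b). ∎

## 7 The Rates are Sharp

An *oracle planner* is a randomized algorithm that knows all problem data except $f$. It adaptively queries controls, and receives the nominal trajectory and the reachable sets at all times for each. It finally outputs a plan. Robust-RRT and Chained-RRT are oracle planners with one query per iteration.

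**Theorem 3 (Lower bounds).** *Fix $m\ge1$, $\tau_{\max}>0$, and $\zeta>0$, and let $\mathcal U=[-1,1]^m$. For all small $\delta$, there are problems satisfying Assumptions 1–3, with $d\le4$ and constants independent of $\delta$, as follows.*

*(a) Every oracle planner with at most $\exp(c\delta^{-(m+1)})$ queries fails on some problem with probability at least $1/2$.*

*(b) The same holds with $\exp(c\delta^{-\alpha})$ queries for problems that also satisfy Assumption 4.*

*(c) On some problem, Robust-RRT has $\mathbb P\big(N_{\rm sol}\le\exp(c\delta^{-2(m+1)})\big)\le1/2$.*

*(d) On some problem, Robust-RRT has $\mathbb P(N_{\rm sol}>N)\ge(eN)^{-C\delta}$ for all $N\ge1$, and hence $\mathbb EN_{\rm sol}=\infty$.*

*The problems in (c) and (d) have $\operatorname{diam}\mathcal X\le\zeta$.*

*Proof.* For (a)–(c), we hide a password in the dynamics so that all wrong guesses produce the same reachable sets.

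**Step 1: the system.** Let $R\ge4$ be a power of two, and put $\rho=1/R$, $M=R^m$, and $n=RM$. Choose $2M$ points $u_i^\pm\in\mathcal U$ at mutual distance at least $\rho$. Define

$$\varphi_i(u)=(1-2\|u-u_i^+\|/\rho)_+-(1-2\|u-u_i^-\|/\rho)_+,\qquad \beta(q)=\operatorname{dist}(q,\rho\mathbb Z)/\rho.$$

At each input, at most one $\varphi_i$ is nonzero. For a *password* $\xi\in[-1,1]^{R\times M}$ and a *test* $a\in\{-1,0,1\}^{R\times M}$, set

$$G_a^\xi(q,u)=\beta(q)\sum_{i=1}^Ma_{ji}\big(\varphi_i(u)-\xi_{ji}/M\big)$$

when $q$ lies in the $j$th window $[(j-1)\rho,j\rho]$. Set $G_a^\xi=0$ for $q\notin[0,1]$. This function is bounded by one and is $O(1/\rho)$-Lipschitz.

We use two families of tests, each with an orthogonal map $Q$ of $\mathbb R^{R\times M}$ and a number $\omega$.

- *Family I* contains all tests. Here $Q$ is the identity and $\omega=1$.
- *Family II* contains $M$ tests, each repeating one row of a Hadamard matrix $H$ of order $M$ in all $R$ windows. Here $Q$ applies $H/\sqrt M$ in each window and $\omega=M^{-1/2}$.

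Write $[x]_l^k$ for $x$ clipped to $[l,k]$. Put

$$\varepsilon=\rho\omega/576,\qquad \psi(z)=(\varepsilon-|z-2\varepsilon|)_+,\qquad \chi(q)=[2-q]_0^1.$$

The state $(q,s,z,y)$ starts at the origin, and $\mathcal W=[-1,1]^2$. Each test $a$ is a parameter value, with dynamics

$$\dot q=[5-q]_0^1,\qquad \dot s=\chi(q)w_1,\qquad \dot z=[s]_{-\rho}^{\rho}\,G_a^\xi(q,u),$$

$$\dot y=[q-2]_0^1\,[5-q]_0^1\,\psi(z)\,(1-4|s|)_+.$$

One further parameter value, the *decoy*, has the same $\dot q$ and $\dot s$, but $\dot z=\rho\chi(q)w_2$ and $\dot y=0$. The nominal realization is the decoy with $w=0$.

Assumption 1 holds with absolute constants. Represent the parameter values by distinct points of $[-1,1]^m$, chosen $\rho$-separated in Family II. Any two of the vector fields differ by at most $3\rho$, so Family II satisfies Assumption 4.

Let $\mathcal X=[-6,6]^4$, let $\mathcal C$ be its complement, and let

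$$\mathcal X_G=\{3\le q\le4,\ y\le\varepsilon/4\}.$$

No trajectory ever collides. We have $q_t=t$ for $t\le4$ and $q_t>4$ afterwards, so solutions have duration in $[3,4]$.

**Step 2: a solution exists.** Let the *score* $V_\xi(u)$ be the supremum of $z_1$ over non-decoy trajectories. Equivalently,

$$V_\xi(u)=\sup_{a,s}\int_0^1s_t\,G_a^\xi(t,u_t)\,dt,$$

where $s$ ranges over the 1-Lipschitz paths with $s_0=0$ and $|s|\le\rho$. By symmetry, the score also bounds $|z_1|$. Controls of duration less than one are given infinite score.

In window $j$, let $u^*$ cycle through the points $u_i^\pm$ with time fractions $(1\pm\xi_{ji})/(2M)$. Then $\varphi_i(u^*)-\xi_{ji}/M$ has mean zero over each cycle. The weight $s_t\beta(t)$ is 2-Lipschitz, so short cycles give $V_\xi(u^*)\le\varepsilon$. In that case $y$ vanishes on every trajectory. Assumption 2 therefore holds with $T=7/2$ and clearance $\varepsilon/4$.

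Choose the largest $R$ with $\varepsilon/4\ge\delta$. Then $n\asymp\delta^{-(m+1)}$ in Family I, and $n\asymp\delta^{-\alpha}$ in Family II.

**Step 3: wrong guesses reveal nothing.** Let $I_t=\int_0^t\chi(q_{t'})\,dt'$. At time $t$, the decoy reaches the whole box

$$\{q_t\}\times[-I_t,I_t]\times[-\rho I_t,\rho I_t]\times\{0\}.$$

This box contains every reachable state with $y=0$, and hence every reachable state when $t\le2$.

For $t\ge2$, the coordinates $s$ and $z$ are constant. Non-decoy trajectories then satisfy

$$y_t=Y(t)\,\psi(z)\,(1-4|s|)_+$$

for a fixed function $Y$, with $Y(t)\ge1/2$ when $t\ge3$.

Suppose $V_\xi(u)>3\varepsilon$. By scaling a path $s$, we obtain every value $z_1\in[0,3\varepsilon]$ with $|s_1|\le1/4$. During $[1,2]$, the coordinate $z$ is constant, while $s$ can move by any amount up to $1/2$. So every pair $(s,z)\in[-\frac14,\frac14]\times[\varepsilon,3\varepsilon]$ occurs on a non-decoy trajectory at time 2.

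For $t\ge2$, the set $X_t^u$ is therefore the decoy box together with the graph of $y_t$ over this rectangle. It depends on neither $\xi$ nor $u$. For $t\ge3$ it contains a point with $y\ge\varepsilon/2$, so $u$ is not a solution.

**Step 4: proof of (a) and (b).** Let $\Xi$ be a maximal set of passwords with $\|Q(\xi-\xi')\|_1>n/8$ for distinct members. The balls of radius $n/8$ in this norm around the members cover a cube of volume $2^n$. Each has volume $(n/4)^n/n!\le(e/4)^n$, so $|\Xi|\ge2^n$.

Take distinct $\xi,\xi'\in\Xi$ and any control $u$. Use a path $s$ for one password and $-s$ for the other, so that the terms involving $u$ cancel. Choose $s=\pm\rho\beta$, with the best sign in each window. The integral of $\rho\beta^2$ over a window is $\rho^2/12$, so

$$V_\xi(u)+V_{\xi'}(u)\ge\frac\rho{12n}\max_a\sum_j\Big|\sum_ia_{ji}(\xi_{ji}-\xi'_{ji})\Big|\ge\frac{\rho\omega}{12n}\|Q(\xi-\xi')\|_1>6\varepsilon.$$

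The middle inequality follows by choosing signs in Family I and by averaging over the $M$ tests in Family II. Thus each control has score at most $3\varepsilon$ for at most one member of $\Xi$.

Fix the random choices of a planner, and answer its $N$ queries with the sets from Step 3 and the fixed nominal trajectory. Its queries and its output have score at most $3\varepsilon$ for at most $N+1$ passwords in total. For every other password, the answers were truthful and the output is not a solution. Averaging over the random choices, some password gives success probability at most $(N+1)2^{-n}$. This proves (a) and (b).

**Step 5: proof of (c).** Use Family I with every $\xi_{ji}=1$. For a plan with $k$ pieces, there are at most $k+R$ pairs $(j,i)$ such that $\varphi_i(u_t)\ne0$ for a positive time in window $j$. Take the test that is $0$ on these pairs and $-1$ on the others, and take $s=\rho\beta$. This gives

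$$V_\xi(u)\ge\frac\rho{12}\Big(1-\frac{k+R}n\Big).$$

A solution has score at most $3\varepsilon=\rho/192$. Since $R\le n/4$, it has at least $n/2$ pieces.

Rescale the state by a fixed factor so that $\operatorname{diam}\mathcal X\le\zeta$. This changes the clearance by a constant factor and makes node selection uniform. Every extension is added, so the shape of the tree is independent of its pieces. After $N$ iterations, the expected number of nodes at depth $k$ is

$$\sum_{1\le i_1<\dots<i_k\le N}\frac1{i_1\cdots i_k}\le\frac{(1+\ln N)^k}{k!}.$$

Each has duration at most 4 with probability at most $(4/\tau_{\max})^k/k!$. Using $k!\ge(k/e)^k$, we get

$$\mathbb P(N_{\rm sol}\le N)\le\sum_{k\ge n/2}\left(\frac{4e^2(1+\ln N)}{\tau_{\max}k^2}\right)^k\le2^{1-n/2}$$

whenever $1+\ln N\le\tau_{\max}n^2/(32e^2)$. This proves (c).

**Step 6: proof of (d).** Let $v$ be the first coordinate of the input. Consider the deterministic system

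$$(\dot q,\dot z,\dot y)=[5-q]_0^1\cdot(1,\ v,\ 1-|v|),$$

started at the origin in $\mathcal X=[-6,6]^3$. Add the obstacle $\{|z|>y+4\delta\}$, and take the goal $\{3\le q\le4,\ y\le\delta\}$. Rapid alternation between $v=1$ and $v=-1$ for time $7/2$ has clearance $\delta$.

The first piece of any solution satisfies $(1-|v|)\tau\le\delta$ and $|v|\tau\le5\delta$, so $\tau\le6\delta$. Put $\eta=6\delta/\tau_{\max}\le1/2$, and rescale the state as in Step 5.

An extension with $|v|\le1/2$ does not increase $|z|-y$, so it never collides. Let $Z_k\sim\mathrm{Bin}(k-1,1/2)$ count such inputs before iteration $k$. At that iteration, the tree has at least $1+Z_k$ nodes. Given all sampled inputs and the past, the probability of extending the root with $\tau\le6\delta$ is at most $\eta/(1+Z_k)$. Since $\mathbb E(1+Z_k)^{-1}\le2/k$, Jensen's inequality gives

$$\mathbb P(N_{\rm sol}>N)\ge\mathbb E\exp\Big(-2\eta\sum_{k\le N}\frac1{1+Z_k}\Big)\ge(eN)^{-4\eta}.$$

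For small $\delta$, the right-hand side is not summable in $N$. ∎

## 8 Insights and Practical Considerations

**Uniform tie-breaking has a price.** It makes Robust-RRT complete, but it can select a useful node only about $\ln N$ times in $N$ iterations. By Theorem 3(d), the mean running time can then be infinite even without uncertainty. Chained-RRT has finite mean under Assumptions 1–3. Its guarantee comes entirely from the restart and continue moves, while the explore move retains the Voronoi bias.

**The exponential cost comes from switching.** If a solution with clearance $\delta$ has a bounded number of pieces, the argument for (3) makes $N_1$ polynomial in $1/\delta$. Lipschitz parameters help by limiting the number of pieces needed.

**The bounds concern one information model.** Theorem 3(a,b) does not cover planners that inspect the formula for $f$ or simulate chosen uncertainty realizations. Our upper bounds count reachable-set computations, and do not include the cost of each one. Theorem 1 requires $\zeta>0$, as does the theorem of [1], so it does not cover the choice $\zeta=0$ in their experiments.

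## 9 Conclusion

For bounded Lipschitz systems with regular input sets and exact reachable sets, we strengthened the completeness theorem for Robust-RRT to a finite-sample bound with sharp worst-case dependence on the clearance. Chained-RRT replaces the power-law tail by an exponential one, and attains the optimal clearance exponent among oracle planners, both with and without Lipschitz parameters.

It remains open whether the factor $\ln^2(1/\delta)$ in Theorem 2(b) can be removed, and whether Robust-RRT is complete when $\zeta=0$. We have not evaluated Chained-RRT experimentally.

## A Proof of Lemma 1: Matched plans shadow

Let $x$ be a trajectory of $u$ with realization $(x_0,\theta,w)$. We rearrange $w$ according to the labels. Define

$$t_i(a)=\inf\{t:A_i(t)>a\},\qquad t_i^*(a)=\inf\{t:A_i^*(t)>a\}.$$

The map $t_i$ carries Lebesgue measure on $[0,A_i(t))$ to Lebesgue measure on the times in $[0,t]$ at which $u$ has label $i$. The same holds for $t_i^*$ and $u^*$.

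If $u^*$ has label $i$ at time $s$ and $A_i^*(s)<A_i(S)$, put $w_s^*=w_{t_i(A_i^*(s))}$. Otherwise, use a fixed element of $\mathcal W$. Then $w^*_{t_i^*(a)}=w_{t_i(a)}$ for almost every $a<\min(A_i(S),A_i^*(S))$.

Split each of the integrals

$$\int_0^tf_\theta(x_s,u_s,w_s)\,ds,\qquad\int_0^tf_\theta(x_s,u_s^*,w_s^*)\,ds$$

by label, and change variables to $a$. For almost every $a<\min(A_i(t),A_i^*(t))$, the integrands have the same disturbance and differ by at most $K(r+\lambda|t_i(a)-t_i^*(a)|)$. The remaining values of $a$ contribute at most $4\lambda r$ in total. Computing the area between the graphs of $A_i$ and $A_i^*$ in two ways gives

$$\sum_i\int_0^{\min(A_i(t),A_i^*(t))}|t_i(a)-t_i^*(a)|\,da\le\sum_i\int_0^t|A_i(s)-A_i^*(s)|\,ds\le4rt.$$

The two integrals therefore differ by at most $(4\lambda+Kt+4K\lambda t)r$.

Let $x^*$ be the trajectory of $u^*$ with realization $(x_0,\theta,w^*)$. Grönwall's inequality yields

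$$\|x_t-x^*_{\min(t,T)}\|\le(4\lambda+KS+4K\lambda S)e^{KS}r+2\lambda r.$$

Since $S\le T+1$, this is at most $\delta$ when $c_0$ is small enough. ∎

## B Proof of Lemma 4: Few pieces suffice

Let $\Gamma$ be the set of triples $\gamma=(\theta,x,p)$ such that:

- $\theta\in\Theta$;
- $x:[0,T]\to\mathbb R^d$ is $\lambda$-Lipschitz, with $x_0\in X_0$;
- $p:[0,T]\to\mathbb R^d$ is bounded by $e^{KT}$ and is $Ke^{KT}$-Lipschitz.

Give $\Gamma$ the supremum metric. By the entropy bound for Lipschitz curves [17], its covering numbers satisfy

$$\ln\mathcal N(\Gamma,\varepsilon)\le C/\varepsilon\qquad(0<\varepsilon\le1). \tag{4}$$

Define the Hamiltonian

$$H_\gamma(s,u)=\max_{w\in\mathcal W}\ p_s\cdot f_\theta(x_s,u,w).$$

By Assumptions 1 and 4, it is bounded by $C$ and is $C$-Lipschitz in $(\gamma,s,u)$. For a control $u$ of duration $T$, put

$$\Delta(u)=\sup_{\gamma\in\Gamma,\ t\le T}\left|\int_0^t\big(H_\gamma(s,u_s)-H_\gamma(s,u_s^*)\big)\,ds\right|.$$

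**Step 1: every point of $X_t^u$ has distance at most $\Delta(u)$ from $X_t^{u^*}$.** Fix $t$ and a realization $(x_0,\theta,w)$, and let $g=\operatorname{dist}(\cdot,X_t^{u^*})$. Mollify $f_\theta$ and $g$ in the state variable at scale $\varepsilon$. The results $f^\varepsilon$ and $g^\varepsilon$ keep the original Lipschitz constants, have bounded second derivatives in the state, and differ from the originals by at most $C\varepsilon$. Also, $\|f^\varepsilon\|\le\lambda$.

We replace $u$ by $u^*$ in $k$ small stages. For $j=0,\dots,k$, let

$$F_j(s,x)=\Big(1-\frac jk\Big)f^\varepsilon(x,u_s,w_s)+\frac1k\sum_{i=1}^jf^\varepsilon(x,u_s^*,w_s^i),$$

where the disturbances $w^i$ are chosen recursively. Let $x^j$ be the trajectory of $F_j$ from $x_0$, and let $p^j$ solve

$$\dot p_s^j=-D_xF_j(s,x_s^j)^\top p_s^j,\qquad p_t^j=\nabla g^\varepsilon(x_t^j).$$

With both curves held constant after $t$, the triple $\gamma_j=(\theta,x^j,p^j)$ lies in $\Gamma$. Let $w_s^{j+1}$ be the first element of a fixed dense sequence in $\mathcal W$ that attains the maximum in $H_{\gamma_j}(s,u_s^*)$ up to $\varepsilon$. This choice is measurable.

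The difference $x^{j+1}-x^j$ is $O(1/k)$ and solves the linearized equation up to an error $O_\varepsilon(k^{-2})$, uniformly in $j$. Pairing it with $p^j$ gives

$$g^\varepsilon(x_t^{j+1})-g^\varepsilon(x_t^j)=\frac1k\int_0^tp_s^j\cdot\big(f^\varepsilon(x_s^j,u_s^*,w_s^{j+1})-f^\varepsilon(x_s^j,u_s,w_s)\big)\,ds+O_\varepsilon(k^{-2}).$$

The integrand is at least $H_{\gamma_j}(s,u_s^*)-H_{\gamma_j}(s,u_s)-C\varepsilon$. Summing over $j$, we obtain

$$g^\varepsilon(x_t^0)\le g^\varepsilon(x_t^k)+\Delta(u)+C\varepsilon+O_\varepsilon(1/k).$$

Now apply $u^*$ while cycling through $w^1,\dots,w^k$, with equal time shares and period tending to zero. The indicator of each share converges weakly to $1/k$. By Grönwall's inequality, the trajectories converge to that of the averaged field $\frac1k\sum_if_\theta(x,u_s^*,w_s^i)$. This field is within $C\varepsilon$ of $F_k$, so $g^\varepsilon(x_t^k)\le C\varepsilon$. Likewise, $x_t^0$ is within $C\varepsilon$ of the original point of $X_t^u$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves Step 1.

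**Step 2: a random plan.** Fix a small $\rho>0$, and put $a=\rho^{m+1}$. Divide $[0,T]$ into $\lceil T/\rho\rceil$ windows of length at most $\rho$. As in Section 5, divide $\mathcal U$ into at most $C\rho^{-m}$ cells of diameter at most $\rho$.

For each window and cell, consider the times in the window at which $u^*$ lies in the cell. Split this set into *strata* of measure $a$, with at most one smaller remainder, and discard null sets. There are at most $C\rho^{-m}$ strata per window, and $n\le C\rho^{-(m+1)}$ in total.

Let $a_i$ be the measure of stratum $i$, and draw $s_i$ uniformly from it, independently for each $i$. Let $u$ be the plan that executes the pieces $(u^*_{s_i},a_i)$ in increasing order of $s_i$. Its duration is $T$.

**Step 3: concentration.** We use Dudley's tail bound [18, Theorem 8.1.6]. If a centered process has increments of sub-Gaussian norm at most $B$ times a metric, then with probability at least $1-2e^{-\eta^2}$ its oscillation is at most

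$$CB\left(\int_0^\infty\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon+\eta\operatorname{diam}\right).$$

Here the covering numbers and the diameter refer to that metric.

Consider a sum of $I$ independent centered terms indexed by $\Gamma$. Suppose each is $Ca$-Lipschitz in $\gamma$ and bounded by $Ca\sigma$, where $\sigma\le1$. By Hoeffding's inequality, Dudley's bound applies with $B=Ca\sqrt I$ and the metric of $\Gamma$ truncated at $\sigma$. By (4), the entropy integral is at most $C\sqrt\sigma$. Apply Hoeffding's inequality once more at a fixed $\gamma$. For $\eta\ge1$, with probability at least $1-4e^{-\eta^2}$, the absolute value of the sum is at most

$$Ca\sqrt{I\sigma}\,\eta\qquad\text{for every }\gamma\in\Gamma. \tag{5}$$

For fixed $t$, the sampling error

$$E_\gamma(t)=\sum_{i:\,s_i\le t}a_iH_\gamma(s_i,u^*_{s_i})-\int_0^tH_\gamma(s,u_s^*)\,ds$$

is a sum of independent centered terms, one for each stratum.

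- In windows that end by time $t$, the integrand varies by at most $C\rho$ on each stratum. We use (5) with $I\le C\rho^{-(m+1)}$ and $\sigma=\rho$.
- In the window containing $t$, we use (5) with $I\le C\rho^{-m}$ and $\sigma=1$.
- Later windows contribute zero.

Both applications give the bound $C\rho^{1+m/2}\eta$. The same argument applies when $H_\gamma$ is replaced by the constant $1$.

Put $e_\rho=\rho^{1+m/2}\sqrt{\ln(1/\rho)}$. Take $\eta^2=C\ln(1/\rho)$ and a union bound over a grid of times with spacing at most $a$, including $0$ and $T$. Some outcome then satisfies, at every grid time,

$$\sup_\gamma|E_\gamma(t)|\le Ce_\rho,\qquad\Big|\sum_{i:\,s_i\le t}a_i-t\Big|\le Ce_\rho. \tag{6}$$

**Step 4: conclusion.** By monotonicity, the second bound in (6) extends to all $t$. So piece $i$ is executed within time $Ce_\rho$ of $s_i$, and the pieces with $s_i\le t$ fill an interval $[0,t']$ with $|t'-t|\le Ce_\rho$. Since $H_\gamma$ is bounded and Lipschitz in time,

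$$\Big|\int_0^tH_\gamma(s,u_s)\,ds-\sum_{i:\,s_i\le t}a_iH_\gamma(s_i,u^*_{s_i})\Big|\le Ce_\rho.$$

Together with (6), this bounds the integral defining $\Delta(u)$ at grid times. That integral is $C$-Lipschitz in $t$, so $\Delta(u)\le Ce_\rho$.

Choose

$$\rho=c\big(\delta/\sqrt{\ln(1/\delta)}\big)^{2/(m+2)},$$

with $c$ small enough that $\Delta(u)<\delta/2$ and $a\le\tau_{\max}/2$. By Step 1, $X_t^u\subseteq X_t^{u^*}+B_{\delta/2}$ for all $t\le T$, so $u$ is a solution with clearance $\delta/2$. It has at most $C\rho^{-(m+1)}\le C\delta^{-\alpha}\ln(1/\delta)$ pieces. ∎
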